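# Community Consensus: A Necessary and Sufficient Condition for the Median Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gava, Vékássy, Cavorsi, Gil and Mallmann-Trenn gave a sufficient condition for a community inside a larger network to reach agreement with the synchronous Median Consensus Algorithm, despite malicious agents. We replace it with an exact condition. Consider a fixed graph with disjoint communities, where community $i$ contains at most $f_i$ malicious agents and every agent sends the same value to all its neighbors in each round. We prove that all the communities reach resilient consensus if and only if a per-agent degree bound and a *joint robustness* condition hold. By a theorem of Stiebitz, no undirected community meets the earlier condition once one of its agents has three or more external edges. For every $k$, ours is met by undirected communities in which each agent has $k$ external edges. Under our condition convergence is geometric. For a fixed averaging weight and at most $N$ legitimate agents, the worst-case time to halve the disagreement is $2^{\Theta(N)}$.

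Keywords: Community Consensus, Median Algorithm, Malicious Agents, Excess Robustness, Cohesive Sets

## I. Introduction

In *community consensus* [1], the legitimate agents of each region of a network must converge to a common value within the range of their own initial values. Different regions may settle on different values. The agents do not know which neighbors are malicious or which belong to another region. Each simply moves towards the median of the values it receives, following the Median Consensus Algorithm (MCA) of Zhang and Sundaram [2].

The main theorem of Gava et al. [1] concerns one community with $f$ malicious agents and at most $k$ external edges per agent. It guarantees consensus if the induced subgraph is $(k,f+1)$-excess robust and has minimum degree at least $2f+k+1$. This hypothesis charges every agent for $k$ hostile external edges. It ignores where those edges lead and whether the agents at the other end follow the algorithm. As a result, no undirected graph satisfies it for $k\ge3$.

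We determine exactly when synchronous MCA achieves community consensus on a fixed graph, against malicious agents that broadcast their values. Our contributions are the following.

- We give a necessary and sufficient condition for any chosen family of communities to reach consensus simultaneously. It comes with a convergence rate that depends only on the averaging weight and the number of legitimate agents (Theorem 1).
- We show that this contains the theorem of [1]. For all $k$ and $f$, it also applies to undirected communities with $k$ external edges at every agent and internal minimum degree exactly $2f+k+1$ (Theorem 2).
- We show that an exponential dependence of the convergence time on the number of agents is unavoidable, even in undirected graphs with one malicious agent (Theorem 3).

The main difficulty is the feedback between communities. An adversary can make one community oscillate and use it to keep another divided. Two communities can also each depend on the good behavior of the other. Section VII gives directed examples of both effects, so the communities have to be analyzed together.

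Section II reviews earlier work and Section III recalls excess robustness. Sections IV and V set up the model. Section VI states and proves the results, and Section VII gives examples. Sections VIII and IX discuss uses and conclusions.

## II. Related Literature

Exact graph conditions for resilient *global* consensus are known for algorithms that discard extreme values. LeBlanc et al. [3] treat a bounded total number of broadcasting adversaries, and Vaidya et al. [4] treat adversaries that may send different values to different neighbors. Zhang and Sundaram [2] introduced MCA and excess robustness, and characterized global consensus for that algorithm. Their characterization is the one-community case of our equivalence. The work closest to ours is [1], which introduced the problem studied here. Shang [5] gives an exact condition for cluster consensus in linear systems without adversaries.

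Sets whose members have most of their neighbors inside the set are the *cohesive sets* of Morris [6]. They govern weighted-median opinion dynamics in asynchronous [7], continuous-time [8] and synchronous [9] models. In particular, Cheng and Mei [9] characterize global consensus by the absence of two disjoint cohesive sets. These three papers have no adversaries and break ties differently from MCA. In graph theory, Stiebitz [10] proved a decomposition theorem which implies that graphs split into two nearly cohesive parts. We use it to determine the reach of the theorem of [1].

Two of our techniques are borrowed. Counting the agents beyond geometrically shrinking thresholds is the method of [3], and the indistinguishability argument in Proposition 2 is of a standard kind [4]. The new step, explained in Section VI-A, makes the counting work for several interacting communities with different limits.

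## III. Background: Robustness

Write $\mathcal N_u$ for the set of neighbors of agent $u$. For a set $S$ of agents, let
$$\mathcal X^r_S=\{u\in S:\ |\mathcal N_u\setminus S|-|\mathcal N_u\cap S|\ge r\}.$$

**Definition 1 (Excess robustness [2]).** A graph is *$(r,s)$-excess robust* if all nonempty disjoint vertex sets $S_1,S_2$ satisfy $|\mathcal X^r_{S_1}|+|\mathcal X^r_{S_2}|\ge s$, or $\mathcal X^r_{S_1}=S_1$, or $\mathcal X^r_{S_2}=S_2$.

In [1], an induced subgraph is called a *$(k,f)$-community* if it is $(k,f+1)$-excess robust and has minimum degree at least $2f+k+1$. Both properties are evaluated inside the subgraph.

Our proofs use one external result.

**Stiebitz's theorem [10].** *Let $H$ be a finite simple undirected graph. Let $a,b$ be nonnegative integer functions on its vertices with $\deg_H(u)\ge a(u)+b(u)+1$ for all $u$. Then the vertices can be partitioned into nonempty sets $T_1,T_2$ so that each $u\in T_1$ has at least $a(u)$ neighbors in $T_1$, and each $u\in T_2$ has at least $b(u)$ neighbors in $T_2$.*

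## IV. Problem Formulation

### A. Graph Structure and Notation

Let $G=(V,E)$ be a finite simple graph. It may be directed, in which case $\mathcal N_u$ is the set of agents from which $u$ receives values. Partition $V$ into $V_1,\dots,V_c$, and fix a nonempty set $J\subseteq\{1,\dots,c\}$. The parts $V_i$ with $i\in J$ are those required to reach consensus, and we call them *communities*. The setting of the theorem of [1] is $J=\{i\}$.

We assume that each member of a community has at least one neighbor. For $u\in V_i$, put
$$d^{\rm in}_u=|\mathcal N_u\cap V_i|,\qquad k_u=|\mathcal N_u\setminus V_i|.$$

A set $S\subseteq V$ *holds* $u$ if $|\mathcal N_u\cap S|>|\mathcal N_u\setminus S|$. We write $\mathcal X_S$ for the set $\mathcal X^0_S$ computed in the whole of $G$. It consists of the members of $S$ that $S$ does not hold.

### B. Fault Model

Fix integers $\mathbf f=(f_i)_{i\in J}$ with $0\le f_i<|V_i|$. A *placement* is a choice of malicious sets $F_i\subseteq V_i$ with $|F_i|\le f_i$, for $i\in J$. The *legitimate* agents are those of $L=\bigcup_{i\in J}L_i$, where $L_i=V_i\setminus F_i$. Put $N=|L|$.

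All other agents are *free*. They are the malicious agents and the members of parts outside $J$. Free agents may collude and choose arbitrary real values in every round.

Unless stated otherwise, each agent broadcasts one value per round, as in the update equation of [1]. Proposition 1 also allows a set $B\subseteq V\setminus L$ of *equivocating* agents, which may send different values to different neighbors.

### C. Community Structure

**Definition 2 (Joint robustness).** The family $(V_i)_{i\in J}$ is *jointly $\mathbf f$-robust* in $G$ if all disjoint sets $S_1,S_2\subseteq V$ satisfy at least one of the following:

- (a) $|(\mathcal X_{S_1}\cup\mathcal X_{S_2})\cap V_i|\ge f_i+1$ for **some** $i\in J$;
- (b) for **every** $i\in J$, either $S_1\cap V_i\subseteq\mathcal X_{S_1}$ or $S_2\cap V_i\subseteq\mathcal X_{S_2}$.

For $c=1$ this is $(0,f_1+1)$-excess robustness. In general, the community that supplies the agents in (a) need not be the one divided by $S_1$ and $S_2$. One community can therefore protect another.

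## V. The Median Consensus Algorithm and RAC

The median of $y_1\le\dots\le y_d$ is $\tfrac12(y_{\lceil d/2\rceil}+y_{\lfloor d/2\rfloor+1})$. Let $\mu_u(t)$ be the median of the values that $u$ receives at time $t$. For a fixed $\alpha\in(0,1)$, MCA is the synchronous update
$$\xi_u(t+1)=\alpha\,\xi_u(t)+(1-\alpha)\,\mu_u(t),\qquad u\in L.$$
Define
$$m_i(t)=\min_{u\in L_i}\xi_u(t),\qquad M_i(t)=\max_{u\in L_i}\xi_u(t),\qquad D(t)=\max_{i\in J}\big(M_i(t)-m_i(t)\big).$$

**Definition 3 (Resilient Asymptotic Consensus [1], [2]).** Community $V_i$ reaches *RAC* if the following hold for all initial values and all behaviors of the free agents.

- *Agreement:* the values $\xi_u(t)$, $u\in L_i$, converge to a common limit.
- *Safety:* $\xi_u(t)\in[m_i(0),M_i(0)]$ for all $u\in L_i$ and all $t$.

## VI. Theoretical Results

We state the three theorems first. We then outline the main argument and prove Proposition 1, from which Theorem 1 follows.

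**Theorem 1.** *Let $G$ be directed or undirected, and let all agents broadcast. Under MCA, every community $V_i$, $i\in J$, reaches RAC for every placement if and only if*

1. *$d^{\rm in}_u\ge 2f_i+k_u+1$ for all $i\in J$ and $u\in V_i$, and*
2. *$(V_i)_{i\in J}$ is jointly $\mathbf f$-robust in $G$.*

*When these conditions hold, every execution satisfies*
$$D(t+N)\le(1-\gamma^N)\,D(t)\quad\text{for all }t,\qquad\text{where }\gamma=\min\Big\{\frac\alpha2,\frac{1-\alpha}4\Big\}.\tag{1}$$

**Remark 1.** With $J=\{i\}$, Theorem 1 is the exact condition for one community whose surroundings behave arbitrarily. With $J=\{1,\dots,c\}$, it is the exact condition for community consensus in the whole network. The latter is strictly weaker than imposing the former on each community (Examples 1 and 2).

For the comparison with [1], define the *hub graph* $H(n,k,f)$ for $k,f\ge0$ and $n\ge2f+k+2$. It has $n$ agents, of which $2f+k+1$ are *hubs* and the rest are *leaves*. Each hub is adjacent to all other agents, and there are no further edges. Its minimum degree is $2f+k+1$.

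**Theorem 2.** *Let $G$ be undirected and $J=\{i\}$.*

1. *If $G[V_i]$ is a $(k,f_i)$-community and $k_u\le k$ for all $u\in V_i$, then the conditions of Theorem 1 hold.*
2. *For $k\ge3$ there is no $(k,f)$-community. Moreover, if every agent of $V_i$ has at least three external neighbors and no two agents share one, then the conditions of Theorem 1 fail, whatever $G[V_i]$ is.*
3. *Suppose that $G[V_i]=H(n,k,f_i)$, that $k_u\le k$ for all $u\in V_i$, and that all hubs have the same external neighbors. Then the conditions of Theorem 1 hold.*

Part 2 shows that, for $k\ge3$, no hypothesis on $G[V_i]$, $k$ and $f_i$ alone can guarantee RAC. The position of the external edges must enter the condition, as it does in Definition 2.

**Theorem 3.** *For every $\ell\ge3$ there is an undirected graph on $2\ell+3$ agents that satisfies the conditions of Theorem 1 with $c=1$ and $f_1=1$, and has the following property. For every $\alpha\in(0,1)$, some execution with one malicious agent has $D(0)=1$ and*
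$$D(t)\ge1-5t\,2^{-\ell/4}\qquad\text{for all }t.$$

**Remark 2.** By (1), $D$ halves within $N\lceil\gamma^{-N}\rceil$ rounds. In Theorem 3, $N=2\ell+2$ and halving takes at least $2^{\ell/4}/10$ rounds. For fixed $\alpha$, the worst-case halving time under the conditions of Theorem 1, with at most $N$ legitimate agents, is therefore $2^{\Theta(N)}$.

### A. Proof Idea

Proofs of global consensus follow the largest and smallest legitimate values in the network. Here those two values need not approach each other. We instead take a window of width $D(0)$, placed anywhere on the real line, and follow only the communities that come close to both of its ends.

No community is wider than the window, so these communities can overshoot it only slightly. Each remaining community comes close to at most one end. It holds its own members, so we can assign it as a block to that end. If the number of followed agents near the ends ever stopped decreasing before reaching zero, these assignments would violate joint robustness. Hence, after $N$ rounds, no community nearly spans any such window.

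### B. Formal Analysis

**Definition 4 (Standoff).** Fix a placement and a set $B$ of equivocating agents. A *standoff* is a pair $S_1,S_2\subseteq V$ such that:

- $S_1\cap S_2\subseteq B$;
- $S_h$ holds every agent of $S_h\cap L$, for $h=1,2$;
- some $L_i$ meets both $S_1$ and $S_2$.

For each such $i$, we say that the standoff *splits* $V_i$.

A standoff that splits $V_i$ remains a standoff when $J$ is replaced by $\{i\}$, because fewer agents then have to be held.

**Lemma 1.** *Suppose that more than half of the numbers $y_1\le\dots\le y_d$ lie in $[m,M]$. Then their median lies in $[m,M]$. If also at least half of them are at most $z$, the median is at most $(z+M)/2$. If instead at least half are at least $z$, it is at least $(z+m)/2$.*

*Proof.* At most $\lceil d/2\rceil-1$ entries lie outside $[m,M]$, so $m\le y_{\lceil d/2\rceil}\le y_{\lfloor d/2\rfloor+1}\le M$. If at least half of the entries are at most $z$, then $y_{\lceil d/2\rceil}\le z$. The last claim is symmetric. ∎

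**Proposition 1.** *Fix a placement and a set $B\subseteq V\setminus L$ of equivocating agents. Under MCA, all communities reach RAC if and only if*

- *(i) each $L_i$ holds all of its members, and*
- *(ii) there is no standoff.*

*In that case (1) holds.*

*Proof.*

*a) Necessity.* Suppose that $L_i$ does not hold some $u\in L_i$. Start $L_i$ at $0$ and let every other agent send $1$ at time $0$. Then $\mu_u(0)\ge1/2$, so $\xi_u(1)>0$ and safety fails.

Now suppose that $S_1,S_2$ is a standoff. Start $S_1\cap L$ at $1$ and $S_2\cap L$ at $0$. Let the free agents of $S_1\setminus B$ always send $1$, and those of $S_2\setminus B$ always send $0$. Let the agents of $B$ send $1$ to $S_1\cap L$ and $0$ to everyone else. By Lemma 1 and induction, the legitimate agents of $S_1\cup S_2$ never move. Agreement fails in a community that the standoff splits.

*b) Safety.* Assume (i) and (ii) from now on. By (i), more than half of the values received by $u\in L_i$ at time $t$ lie in $[m_i(t),M_i(t)]$. Lemma 1 gives
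$$[m_i(t+1),M_i(t+1)]\subseteq[m_i(t),M_i(t)].\tag{2}$$
This proves safety. Together with (1) it also gives agreement, since nested closed intervals whose lengths tend to zero shrink to a point. It remains to prove (1). After a shift of time we may take $t=0$, and by (2) we may assume $D:=D(0)>0$.

*c) The window.* Fix an execution and an arbitrary $b\in\mathbb R$. Put $a=b+D$ and $\varepsilon_s=\gamma^sD/2$. At time $s$, call a value *high* if it exceeds $a-\varepsilon_s$, and *low* if it is less than $b+\varepsilon_s$. No value is both, since $2\varepsilon_s\le D$. An agent outside $B$ is high or low when its value is.

A community $V_i$ is *stretched* at time $s$ if $L_i$ contains both a high agent and a low agent. Let $Z_s$ be the set of legitimate agents that, at time $s$, belong to a stretched community and are high or low.

**Claim.** *Let $V_i$ be stretched at time $s+1$. Then it is stretched at time $s$. If $u\in L_i$ is high at time $s+1$, then $u$ is high at time $s$, and more than half of the values it receives at time $s$ are high. The same holds with "low" in place of "high".*

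By (2), $M_i(s)>a-\varepsilon_{s+1}$ and $m_i(s)<b+\varepsilon_{s+1}$. So $V_i$ is stretched at time $s$. Since $M_i(s)-m_i(s)\le D$, the same two inequalities give
$$b-\varepsilon_{s+1}<m_i(s)\le M_i(s)<a+\varepsilon_{s+1}.\tag{3}$$

If $u\in L_i$ is not high at time $s$, then Lemma 1 and (3) yield
$$\xi_u(s+1)\le\alpha(a-\varepsilon_s)+(1-\alpha)(a+\varepsilon_{s+1})\le a+\varepsilon_{s+1}-\alpha\varepsilon_s\le a-\varepsilon_{s+1},$$
because $\alpha\ge2\gamma$.

If at least half of the values received by $u$ at time $s$ are not high, then Lemma 1 and (3) yield
$$\xi_u(s+1)\le\alpha(a+\varepsilon_{s+1})+(1-\alpha)\frac{(a-\varepsilon_s)+(a+\varepsilon_{s+1})}2\le a+\varepsilon_{s+1}-\frac{1-\alpha}2\varepsilon_s\le a-\varepsilon_{s+1},$$
because $(1-\alpha)/2\ge2\gamma$.

In both cases $u$ is not high at time $s+1$. The argument for low agents is symmetric. This proves the claim, and hence $Z_{s+1}\subseteq Z_s$.

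*d) Progress.* Suppose that $Z_{s+1}=Z_s\neq\emptyset$. With all terms referring to time $s$, let $S_1$ consist of:

- all agents of $B$, and all high free agents outside $B$;
- all high legitimate agents of stretched communities;
- the whole of $L_i$, whenever $V_i$ is not stretched and $L_i$ contains a high agent.

Define $S_2$ in the same way with "low". If $V_i$ is not stretched, then $L_i$ does not contain both a high and a low agent. Therefore $S_1\cap S_2=B$. By construction, every agent that sends a high value at time $s$ belongs to $S_1$.

Let $u\in S_1\cap L_i$. If $V_i$ is not stretched, then $L_i\subseteq S_1$, and $S_1$ holds $u$ by (i). If $V_i$ is stretched, then $u$ is high at time $s$ and $u\in Z_s=Z_{s+1}$. By the claim, $u$ cannot be low at time $s+1$, so it is high at that time. By the claim again, more than half of its neighbors sent it a high value at time $s$. Thus $S_1$ holds $u$ in this case too.

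In the same way, $S_2$ holds all of its legitimate members. Since $Z_s\ne\emptyset$, some community is stretched, and it has legitimate agents in both sets. So $S_1,S_2$ is a standoff, contradicting (ii).

*e) Contraction.* The sets $Z_s$ thus shrink strictly until they are empty. As $|Z_0|\le N$, no community is stretched at time $N$. This holds for every $b$.

Given $i\in J$, choose $b$ so that $[b,a]$ and $[m_i(N),M_i(N)]$ have the same midpoint. If $M_i(N)-m_i(N)>D-2\varepsilon_N$, then $V_i$ would be stretched at time $N$. Hence $M_i(N)-m_i(N)\le(1-\gamma^N)D$, which proves (1). ∎

### C. Proof of Theorem 1

We apply Proposition 1 with $B=\emptyset$ to every placement.

*Condition 1 is equivalent to (i) for all placements.* If Condition 1 holds and $u\in L_i$, then
$$|\mathcal N_u\cap L_i|\ge d^{\rm in}_u-f_i>f_i+k_u\ge|\mathcal N_u\setminus L_i|.$$
If it fails at $u\in V_i$, let $F_i$ consist of $\min\{f_i,d^{\rm in}_u\}$ neighbors of $u$ in $V_i$. Then either $u$ has no neighbor in $L_i$, or
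$$|\mathcal N_u\cap L_i|=d^{\rm in}_u-f_i\le f_i+k_u=|\mathcal N_u\setminus L_i|.$$
In both cases (i) fails.

*Condition 2 is equivalent to (ii) for all placements.* Suppose that disjoint sets $S_1,S_2$ violate both (a) and (b). Since (a) fails, the sets $F_i=(\mathcal X_{S_1}\cup\mathcal X_{S_2})\cap V_i$ form a placement. For this placement each $S_h$ holds its legitimate members. Since (b) fails, some $L_i$ meets both sets, so they form a standoff.

Conversely, a standoff satisfies $(\mathcal X_{S_1}\cup\mathcal X_{S_2})\cap V_i\subseteq F_i$ for all $i\in J$, so it violates (a). It violates (b) at a community that it splits. ∎

### D. Proof of Theorem 2

*Part 1.* Condition 1 is immediate. Let $S_1,S_2\subseteq V$ be disjoint, and put $T_h=S_h\cap V_i$. If some $T_h$ is empty, then (b) holds. Otherwise, apply Definition 1 to $T_1,T_2$ in $G[V_i]$. As observed in [1, Proposition 1], external edges lower an agent's excess by at most $k$. So the set $\mathcal X^k_{T_h}$, computed in $G[V_i]$, is contained in $\mathcal X_{S_h}$. The first alternative of Definition 1 gives (a), and the other two give (b).

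*Part 2.* Let $H$ be a graph of minimum degree at least $4$. Apply Stiebitz's theorem with $a(u)=b(u)=\lfloor(\deg_H(u)-1)/2\rfloor$. We obtain nonempty disjoint sets $T_1,T_2$ covering $H$ such that, within $H$,
$$|\mathcal N_u\setminus T_h|-|\mathcal N_u\cap T_h|\le\deg_H(u)-2\Big\lfloor\frac{\deg_H(u)-1}2\Big\rfloor\le2\qquad(u\in T_h).\tag{4}$$
For $k\ge3$, both sets $\mathcal X^k_{T_h}$ are empty, so $H$ is not $(k,f+1)$-excess robust. A $(k,f)$-community with $k\ge3$ would have minimum degree at least $4$, so none exists.

For the second assertion we may assume Condition 1. Then $H=G[V_i]$ has minimum degree at least $4$. Let $S_h$ be $T_h$ together with the external neighbors of its members. The two sets are disjoint because no external neighbor is shared. By (4) and $k_u\ge3$, the set $S_h$ holds every agent of $T_h$. This is a standoff for $F_i=\emptyset$.

*Part 3.* Condition 1 holds by construction. Suppose that $S_1,S_2$ is a standoff. The set $C=\mathcal N_u\cup\{u\}$ is the same for every hub $u$. If $S_h$ contains a legitimate hub, it contains more than half of $C$. The sets are disjoint, so one of them, say $S_2$, contains no legitimate hub.

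Then $S_2$ contains a legitimate leaf. This leaf has at most $f_i+k$ neighbors in $S_2$, namely malicious hubs and external agents. It has at least $f_i+k+1$ neighbors outside $S_2$, namely the legitimate hubs. So it is not held, a contradiction. ∎

### E. Proof of Theorem 3

*a) The graph.* Take a cycle $p_1,\dots,p_\ell,q_1,\dots,q_\ell$. Add an agent $p$ adjacent to all the $p_x$, an agent $q$ adjacent to all the $q_x$, and an agent $w$ adjacent to the whole cycle. Every degree is at least $3$, which is Condition 1.

Suppose that there is a standoff with at most one malicious agent. One of its two sets, $S$, omits $w$. This set contains a legitimate cycle agent, since holding $p$ or $q$ requires at least two cycle agents. A cycle agent has degree $4$, so each legitimate cycle agent of $S$ has all three of its neighbors other than $w$ in $S$.

The legitimate cycle agents induce a connected graph, and every other agent except $w$ is adjacent to one of them. It follows that $S=V\setminus\{w\}$. The other set must then be $\{w\}$, which does not hold $w$. This contradiction proves Condition 2.

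*b) The execution.* Let $w$ be malicious and alternate between $0$ and $1$. Start $p$ and the $p_x$ at $1$, and start $q$ and the $q_x$ at $0$. By safety, the deficits $y_u=1-\xi_u$ stay in $[0,1]$. For legitimate agents they also follow the MCA update. Put
$$g(x)=2^{-x}+2^{-(\ell+1-x)},\qquad\sigma=\alpha+\tfrac54(1-\alpha),\qquad\tau=\alpha+\tfrac58(1-\alpha),\qquad\eta=\tfrac52\,2^{-\ell/4}.$$
Then $g(x-1)+g(x+1)=\frac52g(x)$ and $1\le\sigma\le\frac54$. Also $\sigma+\tau\le2$, so $\sigma\tau\le1$.

Let $\kappa_t=\sigma$ if $\xi_w(t)=1$, and $\kappa_t=1$ otherwise. We prove by induction on $t$ that
$$y_p(t)\le\eta t,\qquad y_{p_x}(t)\le\kappa_tg(x)+\eta t\quad(0\le x\le\ell+1),\tag{5}$$
where $p_0=q_\ell$ and $p_{\ell+1}=q_1$. For $x=0$ and $x=\ell+1$ the bound always holds, because $g(x)>1$. At $t=0$ the other deficits in (5) vanish.

Assume (5) at time $t$, and let $1\le x\le\ell$. Let $A\le A'$ be the bounds in (5) for the two cycle neighbors of $p_x$. Then $A\ge\eta t$ and $(A+A')/2=\frac54\kappa_tg(x)+\eta t$. We use that the median is nondecreasing in each entry.

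- If $\xi_w(t)=1$, the median deficit received by $p_x$ is at most the median of $0,\eta t,A,A'$. This is at most $\frac58\kappa_tg(x)+\eta t$. As $\kappa_t=\sigma$, we get $y_{p_x}(t+1)\le\sigma\tau g(x)+\eta t\le\kappa_{t+1}g(x)+\eta t$.
- If $\xi_w(t)=0$, the median deficit is at most $(A+A')/2$. As $\kappa_t=1$, we get $y_{p_x}(t+1)\le\sigma g(x)+\eta t=\kappa_{t+1}g(x)+\eta t$.

More than half of the indices $x\in\{1,\dots,\ell\}$ satisfy $\min\{x,\ell+1-x\}\ge\ell/4$. For these, $\kappa_tg(x)\le\eta$. By Lemma 1, the median deficit received by $p$ is at most $\eta(t+1)$, so $y_p(t+1)\le\eta(t+1)$. This proves (5).

The argument did not depend on which value $w$ sends first. By symmetry it also gives $\xi_q(t)\le\eta t$. Hence $D(t)\ge\xi_p(t)-\xi_q(t)\ge1-2\eta t$. ∎

### F. Implications

Proposition 1 treats each placement separately. It therefore gives an exact condition for any prescribed family of placements, including locally bounded ones, with or without equivocation. Equivocation does change the answer. The complete graph $K_6$ is a $(0,2)$-community, but two equivocating agents can hold the other four apart in pairs.

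Joint robustness is also necessary for a much wider class of algorithms. Call a deterministic rule *oblivious* if agents exchange only their current values, and each computes its next value from its initial value and the sequences received from its neighbors, with no other knowledge of the network.

**Proposition 2.** *Suppose that, for every $d\ge1$, an oblivious rule satisfies safety on the single community $K_{d+1}$ with at most $\lfloor(d-1)/2\rfloor$ malicious agents, as MCA does. If it achieves RAC in all communities of $G$ for every placement, then the communities are jointly $\mathbf f$-robust.*

*Proof.* Otherwise some placement has a standoff $S_1,S_2$. Use the initial values and the attack from part a) of the proof of Proposition 1. Suppose that all agents of $S_1$ have sent $1$ up to time $t$, and let $u\in S_1\cap L$ have $d$ neighbors. At most $\lfloor(d-1)/2\rfloor$ of them lie outside $S_1$.

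Place $u$ in $K_{d+1}$, let malicious agents replay the values of those outside neighbors, and start all legitimate agents at $1$. By safety the legitimate agents stay at $1$. Agent $u$ has the same view in both executions, so $\xi_u(t+1)=1$ in $G$ as well. By induction $S_1$ stays at $1$. Likewise $S_2$ stays at $0$, and agreement fails. ∎

## VII. Examples

The examples below show what is gained by treating communities jointly. All agents broadcast.

**Example 1: A well-behaved neighbor.** Let $k\ge3$, $f_1=f_2=f$ and $n\ge4f+k+2$. Let $G[V_1]=K_n$, and let $G[V_2]=H(nk+2f+2,1,f)$, which has $nk$ leaves. Join each agent of $V_1$ by undirected edges to $k$ leaves, using each leaf once. By Theorem 2(2), RAC fails for $J=\{1\}$. We show that it holds for $J=\{1,2\}$.

Condition 1 is clear, and no standoff splits $V_2$, by Theorem 2(3). Suppose that a standoff splits $V_1$. We may then assume $S_2\cap L_2=\emptyset$. Put $s_h=|S_h\cap V_1|$ and $d=n-1+k$. Since $S_1$ holds one of its members in $V_1$, we have $s_1-1+k>d/2$.

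If some agent of $S_2\cap L_1$ had no external neighbor in $S_2$, then $s_2-1>d/2$. Adding the two inequalities gives $s_1+s_2>n+1$, which is impossible. So each agent of $S_2\cap L_1$ has its own neighbor in $F_2$, and therefore $s_2\le2f$. Such an agent has at most $2f-1+k$ neighbors in $S_2$ and at least $n-2f\ge2f+k+2$ outside. It is not held, a contradiction.

The next two examples are directed, with $f_1=f_2=0$. A *prism* consists of two triangles joined by a perfect matching, with all edges bidirectional. It *listens to* two outside agents $v,v'$ if all six of its agents also receive from $v$ and $v'$. It then satisfies Condition 1.

A standoff that splits such a prism must put $v$ and $v'$ in different sets. Indeed, an agent needs three of its five neighbors to be held, so a set containing neither $v$ nor $v'$ would contain the entire prism. Each set thus meets the prism in a subgraph of minimum degree at least $2$. These two disjoint subgraphs must be the two triangles.

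**Example 2: Mutual protection.** Take two prisms, each listening to two agents in a single triangle of the other. Neither reaches RAC in arbitrary surroundings, since its two triangles, with one outside agent added to each, form a standoff.

For $J=\{1,2\}$, a standoff that splits one prism separates two agents of a triangle of the other. It would then split the other prism in a way we have just excluded. So there is no standoff, and both prisms reach RAC.

**Example 3: An oscillating attack.** Let $V_1$ be a prism listening to $v,v'$. Let $V_2=\{r,r',z,z',v,v'\}$, $V_3=\{w\}$ and $J=\{1,2\}$. The agents $r,r'$ receive only from each other, as do $z,z'$. Put $\mathcal N_v=\{r,z,w\}$ and $\mathcal N_{v'}=\{v\}$. Condition 1 holds. No standoff splits $V_1$, because $v'\in S_h$ forces $v\in S_h$.

Nevertheless, $V_1$ can be kept divided. Let $\rho=(1-\alpha)/(1+\alpha)$. Start $r,r'$ at $1$, start $z,z'$ at $-1$, and start the two triangles at $\rho^2$ and $-\rho^2$. Substitution in the update rule shows that
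$$\xi_w(t)=(-1)^t,\qquad\xi_v(t)=-(-1)^t\rho,\qquad\xi_{v'}(t)=(-1)^t\rho^2$$
is a valid trajectory. At every time, one of $v,v'$ is at least $\rho^2$ and the other is at most $-\rho^2$. The triangles therefore never move.

This agrees with Theorem 1, since $\{r,r'\},\{z,z'\}$ is a standoff splitting $V_2$. It shows that the equivalence cannot be read one community at a time.

## VIII. Practical Use Cases

Gava et al. propose distributed sensing and blockchain sharding as applications. Within the model above, our results serve two purposes.

*Designing links between regions.* Theorem 2(3) gives a wiring for any $k$ and $f$. The $2f+k+1$ hubs of a region share their external contacts, and every other agent may have $k$ external contacts anywhere in the network.

*Auditing a network.* If community consensus can fail, the failure has a short certificate. This is either one agent violating the degree bound or one pair of sets violating Definition 2. An attack that uses only constant values $0$ and $1$ then succeeds, so an audit of the whole family need not consider time-varying attacks.

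## IX. Conclusions

For synchronous MCA on a fixed graph with broadcasting adversaries, a per-agent degree bound and joint robustness together characterize community consensus. The characterization contains the theorem of [1] and applies to undirected communities with any number of external edges per agent, where the earlier theorem allows at most two. It comes with a geometric rate whose exponential dependence on the number of agents is necessary. We leave open how to characterize agreement in a single community whose neighbors follow MCA but need not agree themselves. Example 3 shows that, in directed graphs, excluding the standoffs that split that community is not enough.
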